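# Proper scoring rules that never penalise proximity are local

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule for node selection should reward probability placed near the true node. We study the proper scoring rules for which moving probability strictly closer to the true node is at least never harmful. We show that on any graph such a rule cannot distinguish between nodes at distances $3,\dots,D-3$ from the true node, where $D\ge 23$ is the eccentricity of that node. No smoothness, boundedness, symmetry or kernel form is assumed. For density forecasts on $\mathbb R^n$, the same requirement and a mild continuity condition leave only the logarithmic score. Locality, the usual axiom for that score, thus follows from an axiom about distance. If equally distant nodes must also be treated alike, we obtain a complete classification on all connected graphs except bipartite graphs of diameter at most three. On taxonomies with at least ternary branching, the resulting scores are exactly the generalised hierarchical cross-entropies.

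## 1 Introduction

Many prediction problems come with a notion of a near miss. An estimated epidemic source may be one contact away from the true source, and a temperature forecast may be off by one degree. For probabilistic predictions, one would like an evaluation metric that gives credit for near misses and is also proper, so that reporting the true distribution is optimal.

Hilfiker, Brack and Sterchi (2026) pose this problem for the nodes of a graph. They ask for strictly proper scores that reward mass close to the true node, and they propose the Resistance score and the Diffusion score. The first generalises the Ranked probability score (RPS), which was designed with the same aim.

These scores can nevertheless punish an estimate for moving closer to the truth. Take a path labelled by integers, with true node $0$. The estimate with mass $1/2$ on each of $-3$ and $3$ has Resistance score $1.5$. Moving the mass at $-3$ to the closer node $2$ worsens the score to $2.25$. Murphy (1970) observed this kind of failure for the RPS. It is natural to ask whether a better construction would avoid it.

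In this paper, we show that a proper score can avoid it only by ignoring distance almost entirely. Call a score *distance-monotone* if moving mass strictly closer to the truth never worsens it. Our main contributions are:

- On graphs, a proper distance-monotone score can see only the nodes within two hops of the truth and the nodes at nearly maximal distance from it, once that maximal distance is at least 23 (Theorem 5.6). Both kinds of dependence occur.
- On $\mathbb R^n$, the logarithmic score is, up to equivalence, the only non-constant regular proper distance-monotone score (Theorem 6.1).
- We classify the proper scores that respect stochastic dominance of the error distance, on graphs (Theorem 5.8) and on taxonomies (Theorem 5.9).

Section 2 states the problem, Section 3 gives background, and Section 4 discusses related work. Section 5 treats graphs and trees, and Section 6 treats densities. Section 7 discusses limitations.

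## 2 Problem Statement

Let $V$ be a finite set with a metric $d$. Unless stated otherwise, $V$ is the node set of a connected simple graph $G$ and $d$ is the shortest-path distance. The *eccentricity* of $i$ is $\max_j d(i,j)$. Write $\Delta$ for the probability simplex on $V$, $\Delta^\circ$ for its strictly positive elements, $e_i$ for the point mass at $i$, and $p(A)=\sum_{j\in A}p_j$.

A *scoring rule* is a map $S:\Delta\times V\to(-\infty,\infty]$ with $S(p,i)<\infty$ whenever $p_i>0$. Smaller scores are better. With the convention $0\cdot\infty=0$, the rule is *proper* if
$$\sum_i q_iS(q,i)\le\sum_i q_iS(p,i)\qquad\text{for all }p,q\in\Delta,$$
and *strictly proper* if equality implies $p=q$.

**Definition 2.1.** Consider the condition
$$S\big(p+t(e_j-e_k),\,i\big)\le S(p,i)\qquad\text{for all }p\in\Delta^\circ,\ 0<t<p_k. \tag{1}$$
The rule $S$ is

- *distance-monotone* if (1) holds whenever $d(i,j)<d(i,k)$;
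- *distance-sensitive* if (1) holds strictly whenever $d(i,j)<d(i,k)$;
- *strongly distance-monotone* if (1) holds whenever $d(i,j)\le d(i,k)$.

The last property says that, among positive estimates, a stochastically smaller error distance $d(J,i)$, with $J\sim p$, never receives a worse score. The first is the weakest of the three. It holds for the average error distance $\sum_jp_jd(i,j)$, which is improper. It also holds for the logarithmic score $-\log p_i$, which is blind to the graph. The question is what lies between these two examples.

## 3 Background on Proper Scoring Rules

### 3.1 The entropy and its second derivatives

We use the standard homogeneous representation of a proper rule (Hendrickson and Buehler, 1971). Subtracting the constant $S(e_i,i)$ from $S(\cdot,i)$, we may assume $S\ge0$. On $\Omega=(0,\infty)^V$ put
$$|x|=\sum_ix_i,\qquad S_i(x)=S(x/|x|,i),\qquad H(x)=\sum_ix_iS_i(x).$$
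Propriety says that $H(x)=\min_{x'\in\Omega}\sum_ix_iS_i(x')$. Hence $H$ is concave, coordinatewise non-decreasing and homogeneous of degree one, and $(S_i(x))_i$ is a supergradient at $x$. Fixing $x'$ gives $H(x)\le C|x|$, so
$$0\le S_i(x)\le C|x|/x_i. \tag{2}$$
At almost every point, $H$ is differentiable, $S_i=\partial_iH$, and $S_i$ is continuous (Rockafellar, 1970, §§24–25). By homogeneity, $S(\cdot,i)$ is continuous at almost every point of $\Delta^\circ$.

Define, in the sense of Schwartz distributions on $\Omega$,
$$K_{ij}=-\partial_jS_i=-\partial_i\partial_jH=K_{ji}.$$
Inequalities between distributions are tested against non-negative test functions. Condition (1) implies
$$K_{ij}\ge K_{ik}. \tag{3}$$

Suppose that $K_{ij}$ is the same for all $j$ in a set $M$. Then $S_i$ has zero derivative along every redistribution of mass within $M$. If $p,q\in\Delta^\circ$ agree outside $M$, convexity of $\Omega$ gives $S_i(x)=S_i(x+q-p)$ for almost all $x$ near $p$. Thus
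$$S(p,i)=S(q,i)\quad\text{if $S(\cdot,i)$ is continuous at $p$ and at $q$.} \tag{4}$$

### 3.2 Examples

For $A\subseteq V$, the *merged* and *conditional* logarithmic scores are
$$S^A_{\rm mer}(p,i)=\begin{cases}-\log p(A),&i\in A,\\-\log p_i,&i\notin A,\end{cases}\qquad S^A_{\rm con}(p,i)=\begin{cases}-\log\big(p_i/p(A)\big),&i\in A,\\0,&i\notin A.\end{cases}$$
If $p(A)=0$, any fixed conditional distribution may be used. Both scores are proper.

The merged score is distance-monotone if $A$ is an edge, or consists of two nodes of degree one and their common neighbour. In these cases no move closer to a node of $A$ takes mass out of $A$. The conditional score is distance-monotone if $A$ is a pair at distance $\operatorname{diam}(G)$.

Now let $\operatorname{diam}(G)\le3$. Add the logarithmic score, the merged scores of all edges, and the conditional scores of all pairs at distance three. The sum is strictly proper and distance-sensitive, since its three parts strictly reward moves to distance $0$, $1$ and $2$, respectively. A general impossibility theorem therefore needs a lower bound on the diameter.

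## 4 Related Work

**Sensitivity to distance.** Epstein (1969) introduced the RPS. Staël von Holstein (1970) showed that it rewards moving mass towards the outcome without crossing it, and Jose, Nau and Winkler (2009) developed further rules of this kind. Murphy (1970) also considered comparing forecasts by their masses on symmetric intervals about the outcome, a comparison that the RPS does not respect. See Du (2021, §6) for an account. On a path, Murphy's comparison is the one underlying strong distance-monotonicity.

**Proximity in formal epistemology.** The closest impossibility result that we know is due to Oddie (2019). He shows that propriety conflicts with a proximity principle for accuracy measures that add up scores for individual propositions. Schoenfield (2022) and McCutcheon (2020) construct proper measures satisfying weaker principles. We assume no additive form, and we describe the proper rules that remain.

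**Locality.** With at least three outcomes, a proper rule that uses only the probability of the observed outcome is logarithmic (Shuford, Albert and Massengill, 1966; Savage, 1971). Bernardo (1979) gives the version for densities. Dawid, Lauritzen and Parry (2012) study rules assumed to depend only on a neighbourhood of the outcome. Symmetry of second derivatives is a familiar tool in this literature, and Lemma 5.4 below is a version of its classical argument. The new step here is to derive locality from the inequalities (1).

**Hierarchical classification.** Bertinetto et al. (2020) introduced the hierarchical cross-entropy. Urbani et al. (2024) generalised it and proved propriety, and Hilfiker, Brack and Sterchi (2026) proved strict propriety. Theorem 5.9 supplies a converse.

## 5 Distance-monotone scoring rules for node selection

Throughout this section, $S$ is proper.

### 5.1 A first obstruction

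Since $K$ is symmetric, (3) has a second reading: *adding mass at $i$ cannot decrease $S_k-S_j$*. For scores that are continuous up to the boundary, this is already decisive, even if only large reductions in distance are protected.

**Proposition 5.1.** *Let $\lambda\ge1$, and suppose that for every edge of $G$ some node is at distance greater than $\lambda$ from both its ends. Let $S$ be real-valued and continuous on $\Delta$. If (1) holds whenever $d(i,k)>\lambda d(i,j)$, then $S(p,i)$ does not depend on $p$.*

*Proof.* If $d(m,w)>\lambda d(m,v)$, then adding mass at $m$ cannot decrease $S_w-S_v$. By continuity, this difference attains its maximum over $\Delta$ at $e_m$.

Let $jk$ be an edge and let $z$ be as in the hypothesis. Each of $S_z-S_j$ and $S_z-S_k$ is maximal both at $e_j$ and at $e_k$. Hence $S_k-S_j$ takes the same value at $e_j$, where it is maximal, and at $e_k$, where it is minimal. It is therefore constant, so $K_{ij}=K_{ik}$ for every $i$. Connectedness and (4) finish the proof. ∎

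This covers all kernel scores, including the Resistance and Diffusion scores. The examples of Section 3.2 escape because they are singular at the boundary. We now allow arbitrary boundary behaviour.

### 5.2 Neutral pairs

We first show that the row of $K$ belonging to a node vanishes as that node becomes dominant.

**Lemma 5.2.** *For all $z,v\in V$ and every test function $\varphi$ on $\Omega$,*
$$\big\langle K_{zv},\,\varphi(\cdot-y-Te_z)\big\rangle\to0\qquad(T\to\infty),$$
*uniformly for $y$ in bounded subsets of $[0,\infty)^V$.*

*Proof.* By concavity, $S_z(x+Te_z)$ decreases to $L(x)=\lim_TH(x+Te_z)/T$. Given $x,x'\in\Omega$, choose $a$ with $x\le ax'$. Then
$$H(x+Te_z)\le aH\big(x'+(T/a)e_z\big),$$
so $L(x)\le L(x')$. Thus $L$ is constant, and by (2) the convergence holds in $L^1_{\rm loc}(\Omega)$. The expression in the lemma equals $\int\big(S_z(x+y+Te_z)-L\big)\partial_v\varphi(x)\,dx$, which gives the claim. ∎

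Given a distribution $\kappa$ on $\Omega$, call a pair $ij$ of distinct nodes *neutral* if $K_{ij}=\kappa$.

**Lemma 5.3.**

1. *If $ij$ and $ik$ are neutral, then $\partial_j\kappa=\partial_k\kappa$.*
2. *Suppose that $K_{jz}\le K_{ij}\le K_{iz}$. Suppose also that either $iz$ is neutral and $\partial_j\kappa=\partial_z\kappa$, or $jz$ is neutral and $\partial_i\kappa=\partial_z\kappa$. Then $ij$ is neutral.*

*Proof.* 1. We have $\partial_j\kappa=\partial_jK_{ik}=\partial_kK_{ij}=\partial_k\kappa$.

2. Since $\partial_zK_{ij}=\partial_jK_{iz}=\partial_iK_{jz}$, either hypothesis gives $\partial_z(K_{ij}-\kappa)=0$. Hence $\langle K_{ij}-\kappa,\varphi(\cdot-Te_z)\rangle$ does not depend on $T\ge0$. For $\varphi\ge0$ it tends to zero by Lemma 5.2, because $K_{ij}$ lies between $K_{jz}$ and $K_{iz}$, and $\kappa$ is one of these two. ∎

**Lemma 5.4.** *Partition $V$ into at least two blocks, and suppose that all pairs from different blocks are neutral. Suppose that $\partial_v\kappa$ does not depend on $v$, which is automatic with at least three blocks. Then, for some constant $c$,*
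$$H(x)=-c\sum_A x(A)\log\frac{x(A)}{|x|}+\sum_AH_A(x_A), \tag{5}$$
*where the sums run over the blocks and each $H_A$ is locally Lipschitz and homogeneous of degree one. This holds for any locally Lipschitz $H$ that is homogeneous of degree one, concave or not.*

*Proof.* With three blocks, any two nodes have a common neutral partner, so Lemma 5.3(1) applies. As $\kappa$ is homogeneous of degree $-1$, Euler's identity gives
$$\partial_v(|x|\kappa)=\kappa+\sum_wx_w\partial_w\kappa=0.$$
So $\kappa=-c/|x|$. Subtract the first term of (5) from $H$. The remainder $R$ has no mixed derivatives between blocks, so $\partial_iR$ depends only on the block of $i$. Take $H_A=\sum_{i\in A}x_i\partial_iR$. By Euler's identity these functions sum to $R$, and they have the stated properties. ∎

If all blocks are singletons, (5) says that $S(p,i)=-c\log p_i+b_i$ almost everywhere.

### 5.3 Rigidity along a path

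The following proposition is the core of the paper. It assumes nothing about the nodes outside the path.

**Proposition 5.5.** *Label some distinct elements of $V$ by $0,\dots,D$, where $D\ge23$. Suppose that (1) holds for all labels $i,j,k$ with $|i-j|<|i-k|$. Then there is a distribution $\kappa$ such that $K_{ij}=\kappa$ whenever $j\ge i+2$, except possibly when both $i\le1$ and $j\ge D-1$.*

The proof studies the effect on one node's score of adding a large mass $T$ at a moderate distance. We first show that the position of this mass matters only up to $O(1)$. Monotone convergence then improves $O(1)$ to $o(1)$. This forces exact equalities near the middle of the path, which Lemma 5.3 propagates.

*Proof.* Fix a test function $\varphi\ge0$ on $\Omega$. For $y\in[0,\infty)^V$, define the averaged gain
$$u_j(y)=\int\big(S_j(x)-S_j(x+y)\big)\varphi(x)\,dx.$$
These functions are smooth, $u_j(0)=0$, and
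$$\partial_mu_j(y)=\partial_ju_m(y)=\langle K_{jm},\varphi(\cdot-y)\rangle.$$
The two readings of (3) are:

- **(M)** If $|j-m|<|j-n|$, moving mass from $n$ to $m$ cannot decrease $u_j$.
- **(A)** If $|m-j|<|m-k|$, adding mass at $m$ cannot decrease $u_j-u_k$.

Call $w$ *heavy* in $y$ if $y_w\ge|y|/3$. By (2), $u_w$ is bounded on the set where $w$ is heavy. All $O(1)$ terms below are uniform in $T\ge0$.

*Step 1: a bounded comparison.* Let $|m-w|<|m-j|<|m-z|$. By (A), when mass is added at $m$, the change in $u_j$ lies between the changes in $u_z$ and $u_w$. It is therefore $O(1)$ if $w$ and $z$ are heavy both before and after the addition.

Fix $6\le j\le D-6$ and put $a_j(T)=u_j(Te_{j-2}+Te_{j+2})$. Let $l\le j-2$ and $r\ge j+2$. If $r<D$, apply the observation with $z=l$ and $\{m,w\}=\{r,r+1\}$. It shows that $u_j(Te_l+Te_r)$ and $u_j(Te_l+Te_{r+1})$ both lie within $O(1)$ of $u_j(Te_l+Te_r+Te_{r+1})$. With $z=l$ and $m=w=r$, it shows that halving the mass at $r$ changes $u_j$ by $O(1)$. The same arguments apply on the left. Hence
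$$u_j(\theta Te_l+\theta Te_r)=a_j(T)+O(1)\qquad\text{for }\theta\in\{\tfrac12,1\}.$$

Now let $2\le|n-j|\le5$, and let $n'$ be the node at distance $6$ from $j$ on the side opposite to $n$. By (M), and by (A) applied at $n'$,
$$u_j(Te_n)\ge u_j\big(\tfrac T2e_n+\tfrac T2e_{n'}\big),\qquad (u_j-u_n)(Te_n)\le(u_j-u_n)(Te_n+Te_{n'}).$$
The terms involving $u_n$ are bounded, so
$$u_j(Te_n)=a_j(T)+O(1)\qquad(6\le j\le D-6,\ \ 2\le|n-j|\le5). \tag{6}$$

*Step 2: a vanishing comparison.* Let $m\in\{10,11,12\}$, $j=m-2$ and $k=m+5$. By (A), the function
$$g(T)=(u_j-u_k)(Te_m)$$
is non-decreasing. Also by (A), $u_j(Te_{m+3})\le u_k(Te_{m+3})$. By (6), both $g(T)$ and $(u_j-u_k)(Te_{m+3})$ equal $a_j(T)-a_k(T)+O(1)$. Thus $g$ is bounded above and has a finite limit.

Fix $t>0$, and for $T>t$ put $y=te_m+(T-t)e_{m+1}$. The node $m+1$ is at distance $3$ from $j$ and $4$ from $k$. So (A), followed by (M) for $u_k$, gives
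$$g(t)\le u_j(y)-u_k(y)\le u_j(y)-u_k(Te_m). \tag{7}$$
Next, $\partial_mu_j\le\partial_mu_{m+1}$ by (A), and $\partial_{m+1}u_j=\partial_ju_{m+1}$. Therefore
$$u_j(y)-u_j(Te_{m+1})\le\int_0^t\big(\partial_mu_{m+1}-\partial_ju_{m+1}\big)\big(se_m+(T-s)e_{m+1}\big)\,ds.$$
By Lemma 5.2, the right side tends to zero as $T\to\infty$. Together with (M) and (7), this yields
$$0\le u_j(Te_m)-u_j(Te_{m+1})\le g(T)-g(t)+o(1).$$
Letting $T\to\infty$ and then $t\to\infty$, we obtain
$$u_{m-2}(Te_m)-u_{m-2}(Te_{m+1})\to0. \tag{8}$$
The reflected argument exchanges $m$ and $m+1$ and uses $j=m+3$ and $k=m-4$, which are also covered by (6). It gives
$$u_{m+3}(Te_m)-u_{m+3}(Te_{m+1})\to0. \tag{9}$$

*Step 3: exact equalities.* Let $h=u_{m-2}-u_{m+3}$. By (A), $h(Te_m)$ is non-decreasing in $T$ and $h(Te_{m+1})$ is non-increasing. Both start at zero, and their difference tends to zero by (8) and (9). Hence both vanish identically. Differentiate at $T=0$. Since $\varphi\ge0$ was arbitrary, we obtain the two equalities in
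$$K_{m-2,m}\ \ge\ K_{m-2,m+1}=K_{m+1,m+3}\ \ge\ K_{m,m+3}=K_{m-2,m}.$$
The inequalities are instances of (3). So these four distributions have a common value $\kappa_m$.

We have $\kappa_{10}=K_{10,13}=\kappa_{12}$, and
$$\kappa_{10}=K_{11,13}\ge K_{11,14}=\kappa_{11}=K_{11,9}\ge K_{11,8}=\kappa_{10}.$$
Call the common value $\kappa$. Every pair at distance $2$ or $3$ within $\{8,\dots,15\}$ is now neutral. Any two consecutive nodes of this interval have a common neutral partner. By Lemma 5.3(1), $\partial_v\kappa$ is the same for all its nodes $v$.

*Step 4: propagation.* Call an interval $\{a,\dots,b\}$ with $b-a\ge6$ *good* if $\partial_v\kappa$ is the same for all its nodes and all its pairs at distance $2$ are neutral. By Step 3, $\{8,\dots,15\}$ is good.

In a good interval, suppose that $a+2\le i$ and $i+3\le j\le b$. Then $K_{j,i-2}\le K_{ij}\le K_{i,i-2}=\kappa$, so $ij$ is neutral by Lemma 5.3(2). Together with the reflected statement, this shows that for $i,j$ in the interval,
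$$ij\text{ is neutral if }j\ge i+2\text{ and either }i\ge a+2\text{ or }j\le b-2. \tag{10}$$

Suppose that $a>0$. Since $2<3<b-a-2$,
$$\kappa=K_{a+2,b}\le K_{a+2,a-1}\le K_{a+2,a}=\kappa.$$
Thus $(a-1,a+2)$ is neutral, and $\partial_{a-1}\kappa=\partial_a\kappa$ by Lemma 5.3(1). Lemma 5.3(2) with $(i,j,z)=(a+1,a-1,a+2)$ shows that $(a-1,a+1)$ is neutral. Hence $\{a-1,\dots,b\}$ is good. Good intervals extend to the right in the same way. So $\{0,\dots,D\}$ is good, and (10) is the assertion. ∎

### 5.4 The two-hop theorem

**Theorem 5.6.** *Let $S$ be a proper distance-monotone scoring rule on a connected graph. Let $i$ be a node of eccentricity $D\ge23$, and put*
$$M=\{v:3\le d(i,v)\le D-3\}.$$
*Then $S(p,i)=S(q,i)$ for all continuity points $p,q\in\Delta^\circ$ of $S(\cdot,i)$ that agree outside $M$. Almost every point of $\Delta^\circ$ is such a continuity point.*

*Proof.* Label a shortest path from $i$ to a farthest node by $0,\dots,D$. Distances between its nodes are differences of labels, so Proposition 5.5 gives $K_{0,2}=K_{0,D-2}=\kappa$. For any $v\in M$, inequality (3) gives $K_{0,D-2}\le K_{0,v}\le K_{0,2}$. Now apply (4). ∎

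**Corollary 5.7.**

1. *No graph of diameter at least $23$ admits a proper distance-sensitive scoring rule.*
2. *On ordered categories $0,\dots,D$ with $D\ge23$, let $S$ be proper and distance-monotone. For $2\le i\le D-2$, the score $S(p,i)$ is almost everywhere a function of $(p_{i-1},p_i,p_{i+1})$.*

*Proof.* For the first part, take $i$ of maximal eccentricity. By Theorem 5.6, almost every move from distance $4$ to distance $3$ leaves its score unchanged. The second part follows from Proposition 5.5 and (4). ∎

The radius two in Theorem 5.6 cannot be reduced, by the merged score of two degree-one nodes and their neighbour. The conditional score of a diametral pair shows that an exception at the far end is also needed. Adding the logarithmic score makes both examples strictly proper.

### 5.5 Strong monotonicity: a classification

Call $A\subseteq V$, with $|A|\ge2$, an *antipodal class* if for every $a\in A$ the nodes farthest from $a$ are exactly those of $A\setminus\{a\}$. Distinct antipodal classes are disjoint.

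**Theorem 5.8.** *Let $G$ be connected, and either non-bipartite or of diameter at least $4$. A proper rule that is continuous on $\Delta^\circ$ is strongly distance-monotone if and only if, on $\Delta^\circ$,*
$$S(p,i)=-c\log p_i+b_i+\sum_{A\ni i}S^A\big(p_A/p(A),\,i\big).$$
*Here $c\ge0$, and the sum runs over antipodal classes. For $|A|=2$, the rule $S^A$ is proper on the positive distributions on $A$. For $|A|\ge3$, it is a non-negative multiple of the logarithmic score.*

In particular, only the logarithmic score remains if $G$ has no antipodal class.

*Proof.* A move allowed in (1) cannot decrease $p_i$. If $i$ lies in an antipodal class $A$, it cannot increase $p(A\setminus\{i\})$. A proper binary score is non-increasing in the probability of the outcome. This proves sufficiency.

For necessity, note that $K_{ij}=K_{ik}$ whenever $d(i,j)=d(i,k)$. By connectedness, all edges share one value $\kappa$, and $K_{ij}\le\kappa$ for all $i\ne j$.

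By Lemma 5.3(1), $\partial_v\kappa=\partial_w\kappa$ whenever $v$ and $w$ are joined by a walk of even length. If $G$ is non-bipartite, this covers all pairs. Otherwise, take a shortest path $0,1,2,3,4$. Lemma 5.3(2) with $(i,j,z)=(1,4,0)$ gives $K_{14}=\kappa$. Since $K_{14}\le K_{13}\le K_{12}$, also $K_{13}=\kappa$, and so $\partial_2\kappa=\partial_3\kappa$. In both cases, $\partial_v\kappa$ does not depend on $v$.

Let $F(j)$ be the set of nodes farthest from $j$, and put $A(j)=\{j\}\cup F(j)$. Suppose that $i\notin A(j)$. On a shortest path from $j$ to $F(j)$, take the node $i'$ with $d(j,i')=d(j,i)$ and its successor $z$. Then $K_{jz}\le K_{i'j}\le K_{i'z}=\kappa$. By Lemma 5.3(2), $K_{ij}=K_{i'j}=\kappa$.

Now suppose that $j$ belongs to a non-neutral pair. Then its non-neutral partners are exactly the nodes of $F(j)$. Distinct $i,z\in F(j)$ also form a non-neutral pair. Otherwise $K_{jz}=K_{ij}\le\kappa=K_{iz}$, and Lemma 5.3(2) would make $ij$ neutral. Hence $A(j)\subseteq A(a)$ for every $a\in A(j)$, and exchanging $a$ and $j$ gives equality. So $A(j)$ is an antipodal class.

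Apply Lemma 5.4, taking as blocks these classes and the remaining singletons. After absorbing terms into the $H_A$,
$$H(x)=-c\sum_ix_i\log\frac{x_i}{|x|}+\sum_AH_A(x_A),$$
with $\partial_i\partial_jH_A=\kappa-K_{ij}\ge0$ for distinct $i,j\in A$.

- If $|A|=1$, then $H_A$ is linear.
- If $|A|=2$, the sign of the mixed derivative and homogeneity make $H_A$ concave. Its gradient is thus a proper binary rule.
- If $|A|\ge3$, all mixed derivatives of $H_A$ coincide. By Lemma 5.4, its gradient is logarithmic up to constants, with a non-negative coefficient.

Finally, let $p(A)\to0$ for one block, keeping $p_A/p(A)$ fixed. Since $S$ is bounded below, $c\ge0$. ∎

### 5.6 Scoring rules on rooted trees

Let $V$ now be the set of leaves of a rooted tree, and let $d(i,j)$ be the height of the lowest common ancestor of $i$ and $j$. Write $P_v$ for the mass of the leaves below $v$. Let $\operatorname{Anc}(i)$ be the set of ancestors of $i$, including $i$ and excluding the root. Following Urbani et al. (2024), call weights $w_v$ *balanced* if $\sum_{v\in\operatorname{Anc}(i)}w_v$ is the same for all leaves $i$.

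**Theorem 5.9.** *Suppose that every internal node has at least three children. A proper rule that is continuous on $\Delta^\circ$ is strongly distance-monotone if and only if, on $\Delta^\circ$,*
$$S(p,i)=b_i-\sum_{v\in\operatorname{Anc}(i)}w_v\log P_v$$
*for balanced weights $w_v\ge0$.*

*Proof.* An allowed move cannot decrease $P_v$ for an ancestor $v$ of $i$, which proves sufficiency.

For necessity, take as blocks the subtrees below the children of the root. For fixed $i$, the value $K_{ij}$ is the same for all $j$ outside the block of $i$. By symmetry of $K$, all pairs from different blocks share one value, so Lemma 5.4 applies.

Within a block $A$, all second derivatives of $H_A$ differ from those of $H$ by the same function. Hence $H_A$ inherits the equalities for equally distant leaves, and we can repeat the argument down the tree. This produces a coefficient $c_v$ at each internal node. With $c_v=0$ at leaves, we obtain the stated formula with $w_v=c_{\operatorname{parent}(v)}-c_v$. These weights are balanced because their sum telescopes.

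Given $v$, choose leaves $i,j$ with lowest common ancestor $v$, taking $i=j$ if $v$ is a leaf. Choose a leaf $k$ whose lowest common ancestor with $i$ is the parent of $v$. Then $0\le K_{ij}-K_{ik}=w_v/P_v$. ∎

## 6 Application to density forecasts

In a continuous space, the hops of Proposition 5.5 can be made arbitrarily short and the path arbitrarily long. Both exceptional zones then disappear.

Equip $\mathbb R^n$, $n\ge1$, with any norm. Let $\mathcal P$ be the set of bounded probability densities with bounded support. A scoring rule assigns to each $f\in\mathcal P$ a measurable function $S(f,\cdot)$ such that $S(f,g)=\int S(f,y)g(y)\,dy$ exists in $(-\infty,\infty]$ for all $g\in\mathcal P$. We call the rule

- *proper* if $S(g,g)\le S(f,g)$ for all $f,g\in\mathcal P$;
- *regular* if, for every finite family $(g_l)$ in $\mathcal P$, the *induced rule* $(p,i)\mapsto S(\sum_lp_lg_l,\,g_i)$ is finite and continuous on $\{p:p_i>0\}$;
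- *distance-monotone* if, for all $f,g,g'\in\mathcal P$ and $0<t<1$,
$$S\big((1-t)f+tg,\,y\big)\le S\big((1-t)f+tg',\,y\big)$$
for almost every $y$ that is strictly closer to each point of $\operatorname{supp}g$ than to each point of $\operatorname{supp}g'$.

The logarithmic, quadratic, spherical, energy and continuous ranked probability scores are all regular. See Gneiting and Raftery (2007) for their definitions.

**Theorem 6.1.** *Let $S$ be regular, proper and distance-monotone on $\mathcal P$. Then there are $c\ge0$ and a locally integrable function $b$ such that, for every $f\in\mathcal P$,*
$$S(f,y)=-c\log f(y)+b(y)\qquad\text{for almost every $y$ with }f(y)>0.$$

Conversely, the logarithmic score has all three properties.

*Proof. Step 1: locality.* Let $f\ne f'$ agree on a ball $B=B(y_0,3h)$. Let $g_0\in\mathcal P$ vanish outside $B(y_0,h/8)$ and be bounded by a multiple of $f$. For a small $\varepsilon>0$ we can write
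$$f=\varepsilon g_0+\alpha g_*+\beta g,\qquad f'=\varepsilon g_0+\alpha g_*+\beta g',$$
where $\alpha,\beta>0$, the densities $g_*,g,g'$ lie in $\mathcal P$, and $g,g'$ vanish on $B$.

Choose $D\ge23$ so that $f$ and $f'$ are supported in $B(y_0,(D-3)h)$. Fix a unit vector $v$, and for $1\le l\le D$ let $g_l$ be uniform on $B(y_0+lhv,h/8)$. Consider the rule induced by $g_0,\dots,g_D,g_*,g,g'$, which is proper. Distances between points in the supports of $g_i$ and $g_j$ are within $h/4$ of $|i-j|h$. So Proposition 5.5 applies, and $K_{0,2}=K_{0,D-2}$.

Seen from any point of $\operatorname{supp}g_0$, the supports of $g$ and $g'$ are strictly farther than that of $g_2$ and strictly closer than that of $g_{D-2}$. By (3), $K_{0,g}=K_{0,g'}$. By (4) and regularity, $S(f,g_0)=S(f',g_0)$.

Take $g_0$ proportional to $f1_E$ for measurable sets $E\subseteq B(y_0,h/8)$, and cover an open set by countably many such balls. It follows that if $f=f'$ on an open set $O$, then $S(f,\cdot)=S(f',\cdot)$ almost everywhere on $O\cap\{f>0\}$.

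*Step 2: histograms.* Fix a cube $Q$ with uniform density $f_Q$, and divide it dyadically into at least three equal subcubes. By Step 1, the rule induced by their uniform densities depends on $p$ only through $p_i$ when the outcome is $i$. By symmetry of $K$, all its off-diagonal entries coincide. Lemma 5.4 therefore gives
$$S(f,g)-S(f_Q,g)=-c\int g\log(f/f_Q)$$
for all histograms $f,g$ on this partition with $f>0$ on $Q$.

Taking $f=g\ne f_Q$ shows that $c\ge0$ and that $c$ is unchanged by refining the partition. Put $b=S(f_Q,\cdot)+c\log f_Q\in L^1(Q)$. Since $g$ may be any finer histogram, $S(f,\cdot)=b-c\log f$ almost everywhere on $Q$, for every positive dyadic histogram $f$.

*Step 3: general densities.* Let $f,g\in\mathcal P$ be supported in $Q$ and bounded away from zero there. By regularity, $S(f,\cdot)\in L^1(Q)$. The dyadic averages $f_k,g_k$ converge to $f,g$ almost everywhere, with uniform positive upper and lower bounds. Put $\Phi(g)=\int(b-c\log g)g$. Propriety and Step 2 give
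$$S(f,f)\le\lim_kS(f_k,f)=\Phi(f),\qquad S(f,g)=\lim_kS(f,g_k)\ge\lim_k\Phi(g_k)=\Phi(g).$$
So $g\mapsto S(f,g)-\Phi(g)$ attains the minimum value zero at $f$. Differentiating along bounded perturbations of integral zero shows that $S(f,\cdot)-b+c\log f$ is almost everywhere constant on $Q$. The constant is zero because $S(f,f)=\Phi(f)$.

For an arbitrary $f\in\mathcal P$ supported in $Q$, apply this to $(1-t)f+tf_Q$. Integrate against densities proportional to $f1_E$ and let $t\to0$. Regularity and dominated convergence give the formula for $f$.

Finally, if $Q\subset Q'$, both formulas hold for all densities supported in $Q$. The two constants $c$ therefore agree, and so do the two functions $b$ on $Q$. Exhausting $\mathbb R^n$ by cubes completes the proof. ∎

## 7 Discussion

**Scope and limitations.** The constant 23 comes from the room needed in Steps 1–3 of Proposition 5.5, and we do not claim that it is optimal. Section 3.2 shows that it cannot be lowered to 3 in Corollary 5.7(1). The results concern guarantees over all estimates. They do not say how often a given score penalises proximity on real data.

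**Choice of scoring rule.** The obstruction comes from comparing errors in different directions. It disappears if (1) is required only when $j$ lies on a shortest path from $k$ to $i$. For such $j\ne k$, the kernel expression
$$\sum_mp_md(m,i)-\tfrac12\sum_{m,m'}p_mp_{m'}d(m,m')$$
has derivative $-\sum_mp_m\big(d(m,j)+d(j,k)-d(m,k)\big)<0$ along $e_j-e_k$. Adding $-C\log p_i$ with $C>\operatorname{diam}(G)$ preserves this, and makes the rule strictly proper by Pinsker's inequality. A user who wants propriety and long-range sensitivity can thus protect moves along shortest paths, but must accept that some other moves closer to the truth are penalised.

**Extensions and future work.** Proposition 5.1 needs (1) only for moves that reduce the distance by more than a fixed factor $\lambda$. We do not know whether Theorems 5.6 and 6.1, which allow singular scores, have analogues for every $\lambda>1$.

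## 8 Conclusion

A proper scoring rule cannot consistently reward proximity on a graph of large diameter. If it never penalises proximity, it is blind between two hops and the far end of the graph. On Euclidean space this leaves only the logarithmic score. Taxonomies allow more: with at least ternary branching, the proper scores that respect stochastic dominance of the hierarchical error are exactly the generalised hierarchical cross-entropies.
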